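# Group Variable Selection with $L$ Times Fewer Observations and Application to Optimal Scoring

Claude

*Autonomous unpublished manuscript*

**Abstract**

The $\ell_{p,0}$-regularization selects $k$ out of $d$ variables shared by $L$ responses. Sharing should make the selection easier, yet for $L\le k/2$ the known worst-case guarantees for efficient algorithms require of the order of $k\ln(d/k)$ observations, as for a single response. We show that this number can be divided by $L$. One Gaussian design with $\max\{(2e+\epsilon)k\ln(d/k)/L,\ C_\epsilon k\}$ rows allows the exact recovery, in polynomial time, of all coefficient matrices whose $k$ nonzero rows are in general position. Without general position, every such matrix is recovered up to an error of rank less than $L$. For $L=1$ the leading term is the strong threshold of Donoho and Tanner. The method solves one convex problem and one small optimal scoring problem. Its analysis replaces restricted isometry by a determinant inequality. We also prove a noise-stable version whose number of observations has optimal order, and give conditions under which the method finds the global solution of the $\ell_{p,0}$-regularized optimal scoring problem.

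*Keywords:* Group variable selection, $\ell_{p,0}$ regularization, Joint sparse recovery, Rank awareness, Nuclear norm, Optimal scoring

## 1. Introduction

When several responses depend on the same few variables, it is natural to select these variables once for all the responses. One expects a more interpretable model, and one also expects to need fewer observations. This paper is about the second expectation. We consider the model

$$B=XW+E, \tag{1}$$

where $X\in\mathbb R^{n\times d}$ is the design, $B\in\mathbb R^{n\times L}$ contains the responses and $E$ is an error. Each row of $W\in\mathbb R^{d\times L}$ is a group. For every $p\ge1$, $\|W\|_{p,0}$ is the number of nonzero rows, and the associated regularization problem is

$$\min_{Z\in\mathbb R^{d\times L}}\Big\{\tfrac12\|B-XZ\|_F^2+\lambda\|Z\|_{p,0}\Big\}. \tag{2}$$

Two applications motivate our study.

*Optimal scoring:* Here $B$ assigns $L$ orthonormal scores to the class labels, and the columns of $W$ are discriminant vectors (Hastie et al., 1994). Phan & Le Thi (2019) used (2) to make all discriminant vectors depend on the same features.

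*Joint sparse compressed sensing:* Here $X$ is a sensing matrix, fixed once and used for many signals $W$ (Chen & Huo, 2006).

In the first application $W$ is a function of the data, and in the second it may be chosen after $X$. Both call for a *uniform* guarantee, in which one design works for all supports and all coefficients. Some condition on $W$ is needed for the responses to help, since they could all be equal. Let $\|W\|_{p,0}=k\ge L$ and put

$$\gamma(W)=\min\{\sigma_L(W_I):\ I\subset\operatorname{supp}W,\ |I|=L\}.$$

We say that $W$ is in *general position* if $\gamma(W)>0$, that is, if any $L$ of its nonzero rows are linearly independent. On each support this excludes only a set of measure zero.

Earlier works follow three directions. The first replaces $\ell_{p,0}$ by the convex $\ell_{p,1}$-norm. It benefits from several responses for random or favourable coefficients (Eldar & Rauhut, 2010; Obozinski et al., 2011). In the worst case it does no better than $\ell_1$-minimization (Davies & Eldar, 2012), for which about $2e\,k\ln(d/k)$ Gaussian observations suffice when $k/d$ is small (Donoho & Tanner, 2009).

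The second direction uses nonconvex approximations. Phan & Le Thi (2019) proved that the Capped-$\ell_1$ approximation of (2) is exact for a large parameter, and designed DC (Difference of Convex functions) algorithms that converge to critical points. Petrosyan et al. (2019, 2023) introduced nonconvex penalties that are sensitive to the rank of $W$. These works do not provide a global solution in polynomial time.

The third direction consists of subspace and greedy methods. If $L=k$, the MUSIC algorithm needs only $k+1$ observations (Feng & Bresler, 1996). For $L<k$, extensions were given by Davies & Eldar (2012), Kim et al. (2012) and Lee et al. (2012). For a *fixed* $W$ in general position, independent of the Gaussian design, such methods succeed with $O(k+k\ln d/L)$ observations (Blanchard & Davies, 2012). Their uniform guarantees rest on the restricted isometry property. For instance, Kim et al. (2020) require $\delta_{k+1}<\sqrt L/(\sqrt{k+L/4}+\sqrt{L/4})$. A condition of this kind forces $n$ to be at least of order $k\ln(d/k)$, whatever $L$ is.

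Our contributions are as follows.

Firstly, we study a convex approximation of (2) in which the loss is the nuclear norm. We prove that for $E=0$ its residual is rank deficient, and that its solution agrees with $W$ on the kernel of the residual. The condition on $X$ controls a sum over extreme restricted eigenvalues, so it tolerates a few very bad ones.

Secondly, we derive a polynomial-time algorithm. For a Gaussian design with

$$n\ \ge\ \max\Big\{(2e+\epsilon)\frac{k\ln(d/k)}{L},\ C_\epsilon k\Big\},$$

it recovers all matrices in general position (Theorem 3). In particular, $O(k)$ observations suffice once $L\ge\ln(d/k)$. To our knowledge, no uniform guarantee for an efficient algorithm was known for Gaussian designs with $n=o(k\ln(d/k))$ and $L\le k/2$. We also prove an error bound with an absolute noise constant, and show that no design and no decoder can achieve it with a smaller order of observations.

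Finally, we apply the algorithm to the optimal scoring problem and obtain its global solution.

Section 2 introduces the approximate problem and links it with $W$. Section 3 presents the algorithm. Section 4 treats Gaussian designs and lower bounds, Section 5 treats optimal scoring, and Section 6 concludes. Two proofs are deferred to the appendices.

We write $W_{j:}$ for a row of $W$ and $X_{:j}$ for a column of $X$. For an index set $T$, $W_T$ keeps the rows in $T$ and $X_T$ keeps the columns in $T$. The set of indices of nonzero rows is $\operatorname{supp}W$. Singular values are $\sigma_1\ge\sigma_2\ge\cdots$, and $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_*$ are the operator, Frobenius and nuclear norms. We put $\|W\|_{p,1}=\sum_j\|W_{j:}\|_p$. Throughout, $1\le L\le k\le d$.

## 2. A convex approximate problem and its link with the original problem

For $\mu>0$, consider

$$\min_{Z\in\mathbb R^{d\times L}}\big\{\|B-XZ\|_*+\mu\|Z\|_{2,1}\big\}. \tag{3}$$

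This problem is not new. It is the group version of the multivariate square-root Lasso (van de Geer & Stucky, 2016; Massias et al., 2020; Molstad, 2022), which was introduced to handle an unknown noise covariance. For $X=I$ it is outlier pursuit (Xu et al., 2012). We use it for another purpose, namely to force the residual to lose rank.

The dual of (3) is

$$\max_{U\in\mathcal K}\langle U,B\rangle,\qquad \mathcal K=\{U\in\mathbb R^{n\times L}:\ \|U\|\le1,\ \|X_{:j}^TU\|_2\le\mu\ \ \forall j\}. \tag{4}$$

Both problems have solutions, and their values agree by Fenchel duality. Let $Z$ and $U$ be solutions, and let $R=B-XZ=\sum_i\sigma_iu_iv_i^T$ be a singular value decomposition. Equality of the values reads $\|R\|_*+\mu\|Z\|_{2,1}=\langle U,R\rangle+\langle X^TU,Z\rangle$. It forces

$$Uv_i=u_i\ \text{ if }\sigma_i>0,\qquad X_{:j}^TU=\mu\frac{Z_{j:}}{\|Z_{j:}\|_2}\ \text{ if }Z_{j:}\ne0. \tag{5}$$

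The next lemma is the key step. Its conclusion does not involve the sizes of the rows of $W$ or the conditioning of $W$.

**Lemma 1.** *Let (1) hold with $\operatorname{supp}W\subset S$ and $|S|=k$. Let $r\le L$ and $0<\delta<1$, and suppose that $\|E\|<\delta\,\sigma_r(R)$. Put $U_r=(u_1,\dots,u_r)$, $V_r=(v_1,\dots,v_r)$, $\Sigma=\operatorname{diag}(\sigma_1,\dots,\sigma_r)$ and*

$$H=(W-Z)V_r\Sigma^{-1},\qquad \Gamma=U_r^TX_SX_S^TU_r .$$

*Then*

$$\|XH-U_r\|\le\delta,\qquad \operatorname{tr}\Gamma\le k\mu^2,\qquad \det\Gamma\cdot\det(H^TH)\ge(1-\delta)^{2r}.$$

*Proof.* Since $X(W-Z)=R-E$, we have $XH=U_r-EV_r\Sigma^{-1}$, which gives the first bound. By (5), $U_r=UV_r$, so the second bound follows from $U\in\mathcal K$.

For the third bound, write

$$U^T(R-E)=\sum_{j=1}^d(X_{:j}^TU)^T(W-Z)_{j:}.$$

By (5), a term with $j\notin S$ is either zero or equal to $-\mu Z_{j:}^TZ_{j:}/\|Z_{j:}\|_2$. It is therefore negative semidefinite. Multiplying by $V_r^T$ on the left and by $V_r$ on the right, we obtain a symmetric matrix $N\succeq0$ such that

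$$(X_S^TU_r)^TH_S\,\Sigma=\Sigma+N-U_r^TEV_r .$$

We have $\|(\Sigma+N)^{-1}U_r^TEV_r\|\le\delta$ and $\det(\Sigma+N)\ge\det\Sigma$. Hence the determinant of the right-hand side is at least $(1-\delta)^r\det\Sigma$ in absolute value, and

$$\big|\det\big((X_S^TU_r)^TH_S\big)\big|\ge(1-\delta)^r .$$

By the Cauchy–Binet formula and the Cauchy–Schwarz inequality, the square of the left-hand side is at most $\det\Gamma\cdot\det(H_S^TH_S)$. Finally, $H_S^TH_S\preceq H^TH$. □

We now introduce the quantity that replaces the restricted isometry constant. Let

$$\phi(t)=t-1-\ln t,\qquad \phi(0)=+\infty .$$

This function is convex and nonnegative, and it decreases on $(0,1]$. For $T\subset\{1,\dots,d\}$, let $\Delta(T)$ be the sum of the $2L$ largest values of $\phi$ at the eigenvalues of $X_T^TX_T$. If $|T|<2L$, all the values are summed.

**Lemma 2.** *a) If $U$ has at most $L$ columns, $\|U\|\le1$ and $0<\eta<1$, then*

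$$(1-\eta)\|X_T^TU\|_F^2\le\Delta(T)+L\ln(1/\eta).$$

*b) If $H\in\mathbb R^{|T|\times L}$ and $U=X_TH$ has orthonormal columns, then*

$$\|X_T^TU\|_F^2-L+\ln\det(H^TH)\le\Delta(T).$$

*Proof.* Put $G=X_T^TX_T$. We may assume $G\succ0$, since otherwise $\Delta(T)=+\infty$.

a) The number $\|X_T^TU\|_F^2$ is at most the sum of the $\min\{L,|T|\}$ largest eigenvalues of $G$. Each eigenvalue $t$ satisfies $(1-\eta)t\le\phi(t)+\ln(1/\eta)$, because $\phi(\eta t)\ge0$.

b) Let $Q_1$ be an orthonormal basis of the column space of $H$. Extend it to an orthonormal basis $Q=(Q_1,Q_2)$ of the column space of $(H,GH)$, so that $Q$ has at most $2L$ columns. Put $G_{ab}=Q_a^TGQ_b$. Since $H^TGH=I$, we have $H=Q_1G_{11}^{-1/2}O$ with $O$ orthogonal. Thus $\det(H^TH)=1/\det G_{11}$ and

$$\|X_T^TU\|_F^2=\|Q^TGH\|_F^2=\operatorname{tr}G_{11}+\operatorname{tr}(G_{21}G_{11}^{-1}G_{12}).$$

Let $G'=G_{22}-G_{21}G_{11}^{-1}G_{12}$, which may be empty. As $\det(Q^TGQ)=\det G_{11}\det G'$, the left-hand side in b) equals

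$$\operatorname{tr}\phi(Q^TGQ)-\operatorname{tr}\phi(G')\le\operatorname{tr}\phi(Q^TGQ).$$

Jensen's inequality, applied in an eigenbasis of $Q^TGQ$, gives $\operatorname{tr}\phi(Q^TGQ)\le\operatorname{tr}(Q^T\phi(G)Q)$. By Ky Fan's maximum principle, the last trace is at most $\Delta(T)$. □

Fix $0<\varepsilon\le1/100$. Unless stated otherwise, we use the parameters

$$\mu^2=e^{-1-8\varepsilon}\frac Lk,\qquad s=\lceil k/\varepsilon^2\rceil,\qquad \nu=e^{-L/(2\varepsilon^2)}. \tag{6}$$

**Assumption 1.** *For all $T$ with $|T|\le2s$, we have $\Delta(T)\le e^{-4\varepsilon}\mu^2|T|+\varepsilon L$.*

**Proposition 1.** *Under Assumption 1:*

*a) $\|Xw\|_2\ge\nu\|w\|_2$ for every vector $w$ with at most $2s$ nonzero entries.*

*b) If $U\in\mathbb R^{n\times L}$ and $\|U\|\le1$, then fewer than $s$ indices $j$ satisfy $\|X_{:j}^TU\|_2^2\ge e^{-\varepsilon}\mu^2$.*

*Proof.* a) If $|T|\le2s$, every eigenvalue $t$ of $X_T^TX_T$ satisfies

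$$-\ln t\le1+\Delta(T)\le1+L\Big(\frac{2s}{ek}+\varepsilon\Big)\le\frac L{\varepsilon^2}.$$

b) We use a counting argument familiar from the Lasso (Bickel et al., 2009). Suppose that $T$ consists of $s$ such indices. Lemma 2a with $\eta=\varepsilon$ gives

$$\big((1-\varepsilon)e^{-\varepsilon}-e^{-4\varepsilon}\big)\mu^2s\le L\big(\varepsilon+\ln(1/\varepsilon)\big).$$

The first factor is at least $2\varepsilon-8\varepsilon^2\ge\varepsilon$, and $\mu^2s\ge L/(3\varepsilon^2)$. Hence $1/(3\varepsilon)\le\varepsilon+\ln(1/\varepsilon)$, which is false for $\varepsilon\le1/100$. □

**Theorem 1.** *Let Assumption 1 hold, and let $B=XW+E$ with $\|W\|_{p,0}\le k$. Then every solution $Z$ of (3) has fewer than $s$ nonzero rows, and*

$$\sigma_L(B-XZ)\le\|E\|/\varepsilon .$$

*In particular, if $E=0$, the matrix $B-XZ$ has a nonzero kernel, and $Z\theta=W\theta$ for every $\theta$ in this kernel.*

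*Proof.* The bound on the number of rows follows from (5) and Proposition 1b. Choose $S\supset\operatorname{supp}W$ with $|S|=k$, and put

$$T=S\cup\operatorname{supp}Z,\qquad m=|T|-k,\qquad \Delta=\Delta(T).$$

Then $|T|\le2s$.

Suppose that $\|E\|<\varepsilon\sigma_L(R)$. Apply Lemma 1 with $r=L$ and $\delta=\varepsilon$. The matrix $H$ is supported on $T$. Since $V_L$ is orthogonal, (5) shows that each index in $T\setminus S$ contributes exactly $\mu^2$ to $\|X_T^TU_L\|_F^2$. Hence

$$\|X_T^TU_L\|_F^2=\operatorname{tr}\Gamma+m\mu^2. \tag{7}$$

We next normalize $XH$. The eigenvalues of $J=(H^TX^TXH)^{1/2}$ lie in $[1-\varepsilon,1+\varepsilon]$. Put $H'=HJ^{-1}$ and $U'=XH'$. Then $U'$ has orthonormal columns, and Lemma 1 gives

$$\ln\det(H'^TH')\ge-\ln\det\Gamma-2L\ln\frac{1+\varepsilon}{1-\varepsilon}. \tag{8}$$

The projectors $P=U_LU_L^T$ and $P'=U'U'^T$ have the same rank, so

$$\|P-P'\|=\|(I-P')U_L\|=\|(I-P')(U_L-XH)\|\le\varepsilon .$$

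Moreover, $P-P'$ has at most $L$ positive eigenvalues. Thus $P-P'\preceq\varepsilon QQ^T$ for a matrix $Q$ with at most $L$ orthonormal columns. Lemma 2a with $\eta=1/2$ yields

$$\|X_T^TU'\|_F^2\ge\|X_T^TU_L\|_F^2-2\varepsilon\Delta-2\varepsilon L\ln2. \tag{9}$$

Apply Lemma 2b to $H'_T$ and insert (7)–(9). Since $2\varepsilon\ln2+2\ln\frac{1+\varepsilon}{1-\varepsilon}\le5.5\varepsilon$, we get

$$\operatorname{tr}\phi(\Gamma)+m\mu^2\le(1+2\varepsilon)\Delta+5.5\varepsilon L\le(k+m)\mu^2+7\varepsilon L,$$

where the last step uses Assumption 1. The terms $m\mu^2$, which come from the wrongly selected variables, cancel.

Put $t=k\mu^2/L=e^{-1-8\varepsilon}$. We have $\operatorname{tr}\Gamma/L\le t<1$, so convexity and monotonicity give $\operatorname{tr}\phi(\Gamma)\ge L\phi(t)$. Therefore $\phi(t)\le t+7\varepsilon$. But $\phi(t)=t+8\varepsilon$. This contradiction proves the bound on $\sigma_L(R)$.

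If $E=0$ and $R\theta=0$, then $X(W-Z)\theta=0$. Proposition 1a gives $Z\theta=W\theta$. □

## 3. Solution method via rank-revealing scoring

### 3.1. The scheme

Theorem 1 provides one exact combination $W\theta$ of the columns of $W$. In general position, this vector has at least $k-L+1$ nonzero entries. The remaining variables can then be found by the subspace augmentation step of Kim et al. (2012) and Lee et al. (2012), which is Step 4 below. We work with a regularized form of (4), so that an approximate solution is enough.

**RRS (rank-revealing scoring)**

**Initialization:** Choose $\mu$ by (6) and a tolerance $\omega>0$.

1. Let $U$ be the Euclidean projection of $B/\omega$ on $\mathcal K$. Compute $\tilde U\in\mathcal K$ with $\|X_{:j}^T(\tilde U-U)\|_2\le\varepsilon\mu/4$ for all $j$. Set $T=\{j:\|X_{:j}^T\tilde U\|_2^2\ge e^{-\varepsilon}\mu^2\}$.
2. Compute a solution $(\theta,w)$ of the optimal scoring problem
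$$\min\{\|B\theta-Xw\|_2:\ \|\theta\|_2=1,\ \operatorname{supp}w\subset T\}.$$
3. Let $S_1$ index the $k-L$ largest entries of $w$ in absolute value.
4. Let $\hat S$ index the $k$ columns of $X$ closest to the column space of $(X_{S_1},B)$.
5. Return the least squares solution $\hat W$ supported on $\hat S$.

### 3.2. Recovery properties

**Proposition 2.** *Let Assumption 1 hold, and let $B=XW+E$ with $\|W\|_{p,0}\le k$. Then $|T|<s$, the optimal value in Step 2 is at most $(\|E\|+\omega)/\varepsilon+\omega$, and*

$$\|w-W\theta\|_2\le\frac{2(\|E\|+\omega)}{\varepsilon\nu}.$$

*Proof.* Proposition 1b gives $|T|<s$. The projection satisfies $\langle B-\omega U,U'-U\rangle\le0$ for all $U'\in\mathcal K$. Hence $U$ solves (4) for the data $B'=B-\omega U$, whose error $E-\omega U$ has norm at most $\|E\|+\omega$.

Let $Z$ solve (3) for $B'$. Since $(1-\varepsilon/4)^2\ge e^{-\varepsilon}$, (5) implies $\operatorname{supp}Z\subset T$. By Theorem 1, some unit vector $\theta'$ satisfies $\|B'\theta'-XZ\theta'\|_2\le(\|E\|+\omega)/\varepsilon$. The pair $(\theta',Z\theta')$ is feasible in Step 2, which proves the bound on the optimal value.

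It follows that $\|X(w-W\theta)\|_2\le(1+1/\varepsilon)(\|E\|+\omega)$. We conclude by Proposition 1a. □

**Theorem 2.** *Let Assumption 1 hold, and let $B=XW+E$, where $W$ has $k$ nonzero rows in general position. If $\|E\|\le\nu^2\gamma(W)$ and $\omega\le\nu^2\gamma(W)$, then RRS returns $\hat S=\operatorname{supp}W$. If moreover $E=0$, then $\hat W=W$.*

*Proof.* Put $S=\operatorname{supp}W$ and $\gamma=\gamma(W)$. Since $L/\varepsilon^2\ge10^4$, we have $8\nu\sqrt L/\varepsilon<1$. Proposition 2 then gives

$$\|w-W\theta\|_2\le4\nu\gamma/\varepsilon<\gamma/(2\sqrt L).$$

By the definition of $\gamma$, at most $L-1$ indices $j\in S$ satisfy $|W_{j:}\theta|<\gamma/\sqrt L$. So at least $k-L+1$ entries of $w$ exceed $\gamma/(2\sqrt L)$ in absolute value, while no entry outside $S$ does. Hence $S_1\subset S$.

The set $I=S\setminus S_1$ has $L$ elements, and $\sigma_L(W_I)\ge\gamma$. Let $\mathcal V$ be the column space of $(X_{S_1},B)$. It contains the columns indexed by $S_1$. Moreover,

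$$BW_I^{-1}=X_I+X_{S_1}W_{S_1}W_I^{-1}+EW_I^{-1},$$

so each column indexed by $I$ is within distance $\|E\|/\gamma\le\nu^2<\nu/2$ of $\mathcal V$.

Now let $j\notin S$. For all vectors $a$ and $v$, Proposition 1a gives

$$\|X_{:j}-X_{S_1}a-Bv\|_2\ge\nu\sqrt{1+\gamma^2\|v\|_2^2}-\nu^2\gamma\|v\|_2\ge\nu/2 .$$

Thus Step 4 returns $S$. The last claim holds because $X_S$ is injective. □

The method also gives information when nothing is assumed about the nonzero rows.

**Corollary 1.** *Let Assumption 1 hold. Let $L'\ge L$, and let $W\in\mathbb R^{d\times L'}$ be any matrix with $\|W\|_{p,0}\le k$. From $XW$, by solving $L'-L+1$ problems of the form (3), one obtains $\hat W$ with $\operatorname{rank}(\hat W-W)<L$.*

*Proof.* Suppose that $W\theta_1,\dots,W\theta_i$ are known for independent vectors $\theta_1,\dots,\theta_i$, where $0\le i\le L'-L$. Some coordinate subspace of dimension $L$ meets their span only at zero. Apply Theorem 1 to the corresponding $L$ responses. This gives a nonzero $\theta_{i+1}$ in that subspace, together with $W\theta_{i+1}$. After $L'-L+1$ rounds, take any $\hat W$ with $\hat W\theta_i=W\theta_i$ for all $i$. □

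**Remark 1.** Step 1 minimizes a strongly convex quadratic function over a compact convex set. This set contains a known ball around zero and has an efficient separation oracle. The ellipsoid method therefore performs Step 1 in time polynomial in the input size and $\ln(1/\omega)$ (Grötschel et al., 1988). The other steps are standard linear algebra.

Suppose that the data are rational and $E=0$. Then $\gamma(W)$ and the optimal value in Step 2, when nonzero, are at least $2^{-N}$ with $N$ polynomial in the input size. A tolerance $\omega$ of polynomial bit length thus meets the condition of Theorem 2 and, by Proposition 2, makes the optimal value zero. Up to the irrelevant normalization of $\theta$, Steps 2–5 then use exact rational arithmetic. Hence both Theorem 2 and Corollary 1 give polynomial-time algorithms, and no knowledge of $\gamma(W)$ is needed in the noiseless case.

## 4. The number of observations

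### 4.1. Exact recovery for Gaussian designs

We call $X$ *Gaussian* if its entries are independent $N(0,1/n)$ variables.

**Proposition 3.** *For every $0<\varepsilon\le1/100$ there is a constant $C_\varepsilon$ with the following property. If $X$ is Gaussian and*

$$n\ge\max\{2e^{1+13\varepsilon}k\ln(d/k)/L,\ C_\varepsilon k\},$$

*then Assumption 1 holds with probability at least $1-e^{-\varepsilon nL/10}$. This remains true if $k>d$.*

The proof is given in Appendix A. We can now state the main result.

**Theorem 3.** *For every $\epsilon>0$ there are $C_0,c_0>0$ such that the following holds. Let $X$ be Gaussian with*

$$n\ge\max\Big\{(2e+\epsilon)\frac{k\ln(d/k)}L,\ C_0k\Big\}.$$

*With probability at least $1-e^{-c_0nL}$, both statements below hold simultaneously for all $W$ and $E$.*

*a) If $W\in\mathbb R^{d\times L}$ has $k$ nonzero rows in general position, and $\|E\|$ and $\omega$ are at most $e^{-C_0L}\gamma(W)$, then RRS recovers $\operatorname{supp}W$ from $XW+E$. If $E=0$, it recovers $W$.*

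*b) If $W$ has at least $L$ columns and at most $k$ nonzero rows, then the procedure of Corollary 1 recovers $W$ from $XW$ up to an error of rank less than $L$.*

*Proof.* Choose $\varepsilon\le1/100$ with $2e^{1+13\varepsilon}\le2e+\epsilon$. Put $C_0=\max\{C_\varepsilon,\varepsilon^{-2}\}$ and $c_0=\varepsilon/10$. Then combine Proposition 3, Theorem 2 and Corollary 1. □

### 4.2. Stable recovery and its optimality

The noise tolerance in Theorem 3 decreases with $L$. With a constant factor more observations, the convex problem alone estimates $W$ with an absolute noise constant, outside a subspace of dimension less than $L/4$.

**Theorem 4.** *Suppose that $\Delta(T)\le L/20$ whenever $|T|\le1000k$, and take $\mu^2=L/(600k)$. For all $W$ with $\|W\|_{p,0}\le k$ and all $E$, every solution $Z$ of (3) has fewer than $900k$ nonzero rows and satisfies*

$$\sigma_{\lceil L/4\rceil}(Z-W)\le6\|E\|. \tag{10}$$

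*A Gaussian design satisfies the hypothesis with probability at least $1-e^{-nL/1000}$ when $n\ge C_1(k+k\ln(d/k)/L)$, where $C_1$ is an absolute constant.*

*Proof.* Suppose that $Z$ has at least $900k$ nonzero rows. Apply Lemma 2a with $\eta=1/2$ to $900k$ of them. By (5), this gives $3L/4\le L/20+L\ln2$, which is false.

Take $S\supset\operatorname{supp}W$ with $|S|=k$, and put $T=S\cup\operatorname{supp}Z$, $G=X_T^TX_T$ and $r=\lceil L/8\rceil$. Suppose that $\sigma_r(R)>2\|E\|$, and apply Lemma 1 with $\delta=1/2$. Since $-\ln t\le1+\phi(t)$, the product of the $r$ smallest eigenvalues of $G$ is at least $e^{-r-\Delta(T)}\ge e^{-2r}$. By interlacing,

$$e^{-2r}\det(H^TH)\le\det(H^TX^TXH)\le(9/4)^r .$$

The arithmetic–geometric mean inequality gives $\det\Gamma\le(k\mu^2/r)^r$. Lemma 1 now yields $r\le9e^2k\mu^2<L/8$, a contradiction. Thus $\sigma_r(R)\le2\|E\|$.

Since $\phi(1/4)>0.6$, fewer than $L/12$ eigenvalues of $G$ are below $1/4$. Consider the vectors $\theta$ that are orthogonal to $v_1,\dots,v_{r-1}$ and for which $(W-Z)_T\theta$ is orthogonal to the corresponding eigenvectors of $G$. They form a subspace of codimension less than $L/8+L/12<L/4$. On this subspace,

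$$\|(W-Z)\theta\|_2\le2\|(R-E)\theta\|_2\le6\|E\|\,\|\theta\|_2 .$$

This proves (10). The last claim is Proposition 3 with $\varepsilon=1/100$ and $10^4k$ in place of $k$. □

The order $k+k\ln(d/k)/L$ cannot be improved, even with another design and unlimited computation.

**Proposition 4.** *Let $2L\le k\le d/2$, and let the columns of $X$ have norm at most $2$. Suppose that some map $B\mapsto\hat W$ satisfies $\sigma_{\lceil L/4\rceil}(\hat W-W)\le\kappa\|E\|$ for all $W$ with $\|W\|_{p,0}\le k$ and all $E$. Then*

$$n\ge\max\Big\{\frac k2,\ \frac{k\ln(d/2k)}{8L\ln(2+16\kappa)}\Big\}.$$

The proof is given in Appendix B.

### 4.3. Comparison with separable approximations

The factor $L$ is out of reach for the $\ell_{p,1}$-norm, and for the Capped-$\ell_1$ approximation with a parameter fixed in advance. The proof follows the rank-blindness argument of Davies & Eldar (2012).

**Proposition 5.** *Let $F(Z)=\|Z\|_{p,1}$, or let $F(Z)=\sum_j\min\{1,\alpha\|Z_{j:}\|_p\}$ with $\alpha>0$ fixed. Suppose that $k\ge2$ and that every $W$ with $k$ nonzero rows in general position is a local minimizer of $F$ on $\{Z:XZ=XW\}$. Then $n\ge t\ln(d/4t)/\ln9$, where $t=\lfloor k/2\rfloor$.*

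*Proof.* Near a small multiple of $W$, the function $F$ is proportional to the $\ell_{p,1}$-norm. By convexity and homogeneity, $\|W\|_{p,1}\le\|W+N\|_{p,1}$ whenever $XN=0$. By density, this extends to all $W$ with at most $k$ nonzero rows.

Take $W$ and $N$ with only the first column nonzero. Then every $2t$-sparse vector $w$ minimizes $\|z\|_1$ subject to $Xz=Xw$. By Foucart & Rauhut (2013, Theorem 10.11), this property implies $n\ge t\ln(d/4t)/\ln9$. □

This is consistent with the exactness theorem of Phan & Le Thi (2019), in which the threshold for $\alpha$ depends on the data.

## 5. Application to group variable selection in optimal scoring

Let $X_0\in\mathbb R^{n\times d}$ be a data matrix, let $Y\in\{0,1\}^{n\times C}$ indicate the classes, and let $L\le C-1$. Choose scores $\Theta_0\in\mathbb R^{C\times L}$ with $\Theta_0^TY^TY\Theta_0=nI_L$. The problem studied by Phan & Le Thi (2019) is

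$$\min_{Z\in\mathbb R^{d\times L}}\Big\{\frac1{2n}\|Y\Theta_0-X_0Z\|_F^2+\lambda\|Z\|_{p,0}\Big\}. \tag{11}$$

It is (2) with $X=X_0/\sqrt n$ and $B=Y\Theta_0/\sqrt n$. Step 2 of RRS computes the best score $\Theta_0\theta$, and its discriminant vector, on the screened features $T$. The next result holds for any $B$, and so it covers both (2) and (11).

**Theorem 5.** *Let Assumption 1 hold. Suppose that some $W$ with $k$ nonzero rows in general position satisfies $\rho:=\|B-XW\|_F\le\nu^2\gamma$, where $\gamma=\gamma(W)$. Let $\omega\le\nu^2\gamma$. Then the output of RRS is the unique global solution of (2), for every $p\ge1$ and every $\lambda$ in the nonempty interval*

$$\rho^2/2<\lambda\le\nu^2\gamma^2/16 .$$

*Proof.* By Theorem 2, $\hat W$ is the least squares solution on $S=\operatorname{supp}W$. Its objective value is at most $\rho^2/2+\lambda k<\lambda(k+1)$. A global solution $Z$ exists because there are finitely many supports, and it must have at most $k$ nonzero rows.

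Suppose that $Z$ vanishes on exactly $m\ge1$ rows of $S$. Each nonzero row of $W$ has norm at least $\gamma$, so Proposition 1a gives

$$\|B-XZ\|_F\ge\nu\gamma\sqrt m-\rho\ge\nu\gamma\sqrt m/2 .$$

The objective value of $Z$ is then at least $m\nu^2\gamma^2/8+\lambda(k-m)\ge\lambda(k+m)$, a contradiction. Hence $\operatorname{supp}Z=S$. Since $X_S$ is injective, $Z=\hat W$. □

**Remark 2.** Theorem 5 concerns data that $k$ features fit almost perfectly. It requires no independence between the labels, the discriminant vectors and the design. For $L=C-1$, the bound in Assumption 1 grows linearly with the number of classes, so restricted eigenvalues that are exponentially small in $C$ are allowed.

## 6. Conclusion

We have shown that selecting the same variables for $L$ responses has a worst-case benefit that an efficient algorithm can realize. For Gaussian designs, the number of observations $2e\,k\ln(d/k)$ is divided by $L$, down to the order $k$. General position is the only condition on the nonzero coefficients. The proof rests on a determinant inequality for the optimality conditions of a convex problem.

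Three questions remain open. We proved that the order of $n$ is optimal for stable recovery, but not that the constant $2e$ is optimal among efficient algorithms. The other constants are large, and we have neither optimized them nor tested the method numerically. Finally, Assumption 1 excludes exact linear dependences among $2s$ columns, so discrete designs with few rows need a different argument.

## Appendix A. Proof of Proposition 3

Put $\delta=\varepsilon/40$, and take $C_\varepsilon$ large enough that $2s\le\delta n$. Let $\psi(t)=\phi(t)+1=t-\ln t$. Since $\psi(t)\ge\max\{1,t/2\}$, we have

$$\psi(ct)\le(1+2\eta)\psi(t)\qquad\text{if }|c-1|\le\eta\le1/2. \tag{A.1}$$

Fix $T$ with $|T|=K\le2s$, and put $G=X_T^TX_T$ and $q=\min\{2L,K\}$. Almost surely, $G\succ0$.

*Reduction to a net.* The eigenvalues that define $\Delta(T)$ are the $q_1$ largest and the $q_2$ smallest ones, for some $q_1+q_2=q$. Let $V^*=(V_1^*,V_2^*)$ contain corresponding orthonormal eigenvectors. The set of $K\times q$ matrices with orthonormal columns contains a $\delta$-net for the operator norm with at most $(3/\delta)^{Kq}$ elements. Choose $V=(V_1,V_2)$ in this net with $\|V-V^*\|\le\delta$, and put

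$$G_1=V_1^TGV_1,\qquad G_2=(V_2^TG^{-1}V_2)^{-1}.$$

Let $\Lambda$ be the diagonal matrix of the $q_1$ largest eigenvalues of $G$, and let $O=V_1^{*T}V_1$. Then $G_1\succeq O^T\Lambda O$ and $\|O-I\|\le\delta$. Together with interlacing, this shows that the $i$-th largest eigenvalue of $G_1$ lies between $(1-\delta)^2\Lambda_{ii}$ and $\Lambda_{ii}$. The same argument applies to $G^{-1}$ and $V_2$. By (A.1) with $\eta=3\delta$,

$$\Delta(T)+q\le(1+6\delta)\big(\operatorname{tr}\psi(G_1)+\operatorname{tr}\psi(G_2)\big). \tag{A.2}$$

*A fixed point of the net.* Fix $V$ and $q_1$. By rotation invariance, we may assume that $V_1$ consists of the first $q_1$ coordinate vectors and $V_2$ of the last $q_2$. The Bartlett decomposition (Muirhead, 1982, Theorem 3.2.14) gives $nG=M^TM$. Here $M$ is upper triangular with independent entries, $M_{ii}^2\sim\chi^2_{n-i+1}$, and $M_{ij}\sim N(0,1)$ for $i<j$.

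If $M_1$ and $M_2$ are the leading and trailing diagonal blocks of sizes $q_1$ and $q_2$, then $nG_1=M_1^TM_1$ and $nG_2=M_2^TM_2$. Hence

$$\operatorname{tr}\psi(G_1)+\operatorname{tr}\psi(G_2)=\sum_{i=1}^q\psi(\xi_i/n)+\zeta/n .$$

The variables are independent, $\xi_i\sim\chi^2_{n_i}$ with $(1-\delta)n\le n_i\le n$, and $\zeta$ is chi-square with at most $q^2/2$ degrees of freedom. Put

$$\Xi=\sum_{i=1}^q\phi(\xi_i/n_i)+\zeta/n .$$

By (A.1) with $\eta=\delta$, the right-hand side of (A.2) is at most $e^{8\delta}(q+\Xi)$.

The Chernoff bound gives $\mathbb P(\phi(\xi_i/n_i)\ge x)\le2e^{-n_ix/2}$. Let $\tau=(1-2\delta)n/2$. Integrating this tail bound, we obtain $\mathbb Ee^{\tau\phi(\xi_i/n_i)}\le2/\delta$. Also $\mathbb Ee^{\tau\zeta/n}\le(2\delta)^{-q^2/4}$. Thus $\mathbb Ee^{\tau\Xi}\le(3/\delta)^{2Kq}$.

*Union bounds.* We have $q(e^{8\delta}-1)\le\varepsilon L/2$ and $\tau e^{-8\delta}\ge e^{-\varepsilon}n/2$. Markov's inequality and a union bound over $V$ and $q_1$ give, for $x>0$,

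$$\mathbb P\big(\Delta(T)>x+\varepsilon L/2\big)\le(3/\delta)^{8KL}\exp(-e^{-\varepsilon}nx/2).$$

Take $x=e^{-4\varepsilon}\mu^2K+\varepsilon L/2$. The hypothesis on $n$ implies

$$e^{-\varepsilon}nx/2\ge K\ln(d/k)+\varepsilon nL/5 .$$

Moreover, $\binom dK\le(ed/K)^K\le(d/k)^Ke^k$. Summing over all $T$, Assumption 1 fails with probability at most

$$2s\,e^k(3/\delta)^{16sL}e^{-\varepsilon nL/5}.$$

This is at most $e^{-\varepsilon nL/10}$ when $n\ge C_\varepsilon k$ and $C_\varepsilon$ is large enough. □

## Appendix B. Proof of Proposition 4

Let $H\in\mathbb R^{d\times L}$ have orthonormal columns and at most $k$ nonzero rows. Let $\Pi$ project on the last $\lceil L/2\rceil$ right singular vectors of $XH$, so that $\|XH\Pi\|^2\le2\|XH\|_F^2/L$.

The data $B=0$ arise from both $W=H\Pi$ and $W=-H\Pi$, with errors of norm $\|XH\Pi\|$. Put $r=\lceil L/4\rceil$, and note that $2r-1\le\lceil L/2\rceil$. If $\hat W$ is the output for $B=0$, Weyl's inequality gives

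$$2=\sigma_{2r-1}(2H\Pi)\le\sigma_r(\hat W-H\Pi)+\sigma_r(\hat W+H\Pi)\le2\kappa\|XH\Pi\|.$$

Therefore

$$\|XH\|_F^2\ge L/(2\kappa^2). \tag{B.1}$$

In particular, no $k$ columns of $X$ have an $L$-dimensional kernel. Hence $n>k-L\ge k/2$.

Put $m=\lfloor k/(2L)\rfloor\ge k/(4L)$ and $g=\lfloor d/(mL)\rfloor\ge d/k$. Form $L$ disjoint blocks of indices, each made of $m$ cells of size $g$. In at least one block, every $2m$-sparse vector $h$ satisfies

$$\|Xh\|_2^2\ge\|h\|_2^2/(2\kappa^2).$$

Indeed, one violating unit vector from each block would give a matrix $H$ that contradicts (B.1).

We finish with a standard packing argument in this block. Consider the $(2g)^m$ vectors $v$ that have exactly one nonzero entry, equal to $\pm1$, in each cell. The average of $\|Xv\|_2^2$ is at most $4m$, so at least half of them satisfy $\|Xv\|_2^2\le8m$. At most $2^m(2g)^{m/2}$ vectors differ from a given one in fewer than $m/2$ cells. A greedy choice therefore gives at least $\frac12(g/2)^{m/2}$ such vectors with pairwise squared distances at least $m$.

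Their images lie in a ball of radius $\sqrt{8m}$ in $\mathbb R^n$ and are $\sqrt{m/2}/\kappa$-separated. Comparing volumes,

$$\tfrac12(g/2)^{m/2}\le(1+8\kappa)^n .$$

Taking logarithms proves the second bound. □
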